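# A SHORT PROOF THAT BOUNDED PROXIMAL DC ITERATIONS CLUSTER AT CRITICAL POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Sun, Sampaio and Candido for the difference of two proper, lower semicontinuous convex functions on $R^n$. The theorem states that if the step sizes of their proximal point algorithm are bounded away from zero and its two sequences are bounded, then every cluster point of the iterates is critical. Our proof combines three subgradient inequalities and takes one limit. Both functions may be extended-valued, and the step sizes need no upper bound. The same argument allows summable errors in the subgradients. An example shows that the convergence statement originally made for a fixed positive error is false.

*Key words:* DC function, Proximal point algorithm, Critical point, Subgradient inequality, $\epsilon$-subgradient.

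## 1. Introduction

We are concerned with the problem

$$\min_{x\in R^n}\ f(x)=g(x)-h(x), \tag{1.1}$$

where $g,h:R^n\to R\cup\{+\infty\}$ are proper, convex and lower semicontinuous (l.s.c.). These assumptions hold throughout. We write $\mathrm{Dom}(g)$ for the set on which $g$ is finite. The relation $v\in\partial g(x)$ means that $x\in \mathrm{Dom}(g)$ and

$$g(z)\ge g(x)+\langle v,z-x\rangle,\quad \forall z\in R^n. \tag{1.2}$$

A point $x$ is *critical* for $f$ if $\partial g(x)\cap\partial h(x)\neq\emptyset$.

Sun, Sampaio and Candido [10] proposed to alternate a subgradient step on $h$ with a proximal step on $g$, using step sizes $c_k$ bounded away from zero. Their main result [10, Theorem 3.2] says that if the two sequences so generated are bounded, then all cluster points of the iterates $x_k$ are critical. For constant $c_k$, the method is the DC algorithm (DCA, see [7]) applied to a regularized decomposition. Further analyses, which include inexact steps, appear in [5] [9].

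We know of three ways to prove results of this kind.

The first, taken in [10], invokes Zangwill's convergence theorem and a theorem on compositions of closed maps [11]. In its usual form, Zangwill's theorem concerns one fixed map and a continuous descent function. Varying $c_k$ and extended values therefore call for additional care.

The second bounds $f(x_k)$ from below, sums a descent estimate to get $x_{k+1}-x_k\to0$, and then uses the closedness of both subdifferentials. See [1, Theorem 3.5], [6, Theorem 3.4] and, for a related method, [2, Propositions 3 and 4]. In our setting the sum gives $\sum c_k^{-1}\|x_{k+1}-x_k\|^2<\infty$. This alone does not force $x_{k+1}-x_k\to 0$ when the $c_k$ are unbounded, as [10] permits.

The third, which is closest to ours, passes to the limit in the inequality saying that $x_{k+1}$ minimizes a majorant of $f$. Razaviyayn, Hong and Luo [8, Theorem 1] do this for continuous majorants. Le Thi, Huynh and Pham Dinh [4, Theorem 3.1(b) and Remark 2] do it for a scheme containing DCA, with or without a fixed proximal term, at cluster points where $h$ is continuous. Their argument can be adapted to the full theorem of [10], and it then has four stages after descent:

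- take a limit to obtain a subgradient of $h$ at the cluster point $x$;
- show that $h(x_k)\to h(x)$ along the subsequence;
- take a limit in the majorant inequality;
- remove the proximal term by a first-order optimality argument.

We replace these four stages by one limit. A second test point lets us put the values of $g$ and of $h$ at the iterates on the smaller side of one inequality, both with a plus sign. Lower semicontinuity then suffices for the limit, and criticality follows by substituting $x$ for the test points. We need no lower bound on $f$, no summation, no continuity of $h$, no closed graph theorem and no subdifferential calculus. The theorem is that of [10], and our contribution is this arrangement of the proof. (We did not have the full texts of [5] [7] [9] at hand, so the comparison is with the other proofs cited above.)

Section 2 recalls the algorithm and derives one inequality from it. Section 3 proves the theorem. Section 4 treats the approximate algorithm, and Section 5 gives an application.

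## 2. The Descent Method and a Basic Inequality

Fix $c>0$ and step sizes $c_k\ge c$. The method of [10] is as follows.

**Algorithm 2.1.** *(Proximal Point Algorithm)*

*Step 1.* Choose $x_0$ and put $k=0$.

*Step 2.* Select $w_k\in\partial h(x_k)$ and put $y_k=x_k+c_kw_k$.

*Step 3.* Put $x_{k+1}=(I+c_k\partial g)^{-1}(y_k)$, that is, $y_k\in x_{k+1}+c_k\partial g(x_{k+1})$.

*Step 4.* Stop if $x_{k+1}=x_k$. Otherwise increase $k$ by one and go to Step 2.

As in [10], we consider runs in which Step 2 can always be carried out. Put $v_k=(y_k-x_{k+1})/c_k$. Steps 2 and 3 then read

$$w_k\in\partial h(x_k),\qquad v_k\in\partial g(x_{k+1}),\qquad x_{k+1}-x_k=c_k(w_k-v_k). \tag{2.1}$$

In particular, $g$ and $h$ are finite at all iterates, except that $g(x_0)$ may be $+\infty$.

**Lemma 2.2.** *For every iteration $k$ and every $z\in R^n$,*

$$g(z)-h(x_k)\ \ge\ f(x_{k+1})+\langle v_k,z-x_k\rangle+c\|v_k-w_k\|^2. \tag{2.2}$$

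*Proof.* Add the subgradient inequalities

$$g(z)\ge g(x_{k+1})+\langle v_k,z-x_{k+1}\rangle,\qquad h(x_{k+1})\ge h(x_k)+\langle w_k,x_{k+1}-x_k\rangle .$$

The two inner products sum to $\langle v_k,z-x_k\rangle+\langle w_k-v_k,x_{k+1}-x_k\rangle$. By (2.1), the last term equals $c_k\|v_k-w_k\|^2$, and $c_k\ge c$. $\square$

**Remark.** For $z=x_k$ this is the descent computation (3.1)–(3.3) of [10]. Free test points are also kept in [2] [4] [8]. Rewriting a subgradient inequality around another base point is the idea of the transportation formula in [3].

## 3. Convergence of the Exact Algorithm

The next two statements are Theorems 3.1 and 3.2 of [10].

**Theorem 3.1.** *At each iteration, either Algorithm 2.1 stops at a critical point of $f$, or $f(x_{k+1})<f(x_k)$.*

*Proof.* If $x_{k+1}=x_k$, then (2.1) gives $v_k=w_k\in\partial g(x_k)\cap\partial h(x_k)$. Otherwise $v_k\ne w_k$, and we take $z=x_k$ in (2.2). $\square$

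**Theorem 3.2.** *Suppose that Algorithm 2.1, with $c_k\ge c>0$, generates bounded infinite sequences $\{x_k\}$ and $\{y_k\}$. Then every cluster point $x$ of $\{x_k\}$ is a critical point of $f$.*

*Proof.* Let $j>k$ and $u\in\mathrm{Dom}(h)$. By Theorem 3.1 and $w_j\in\partial h(x_j)$,

$$f(x_{k+1})\ \ge\ f(x_j)\ \ge\ g(x_j)-h(u)+\langle w_j,u-x_j\rangle .$$

Inserting this in (2.2) gives

$$g(z)+h(u)\ \ge\ g(x_j)+h(x_k)+\langle v_k,z-x_k\rangle+\langle w_j,u-x_j\rangle+c\|v_k-w_k\|^2. \tag{3.1}$$

This holds for all $z,u\in R^n$, since it is trivial when $h(u)=+\infty$.

The vectors $v_k=(y_k-x_{k+1})/c_k$ and $w_k=(y_k-x_k)/c_k$ are bounded, so $(x_k,v_k,w_k)\to(x,v,w)$ along some subsequence. Let $k<j$ tend to infinity along it. As $g$ and $h$ are l.s.c., we obtain for all $z,u\in R^n$

$$g(z)+h(u)\ \ge\ g(x)+h(x)+\langle v,z-x\rangle+\langle w,u-x\rangle+c\|v-w\|^2. \tag{3.2}$$

The left side is finite for some $z,u$, so $g(x)$ and $h(x)$ are finite. Taking $z=u=x$ gives $v=w$. Taking only $u=x$ gives $v\in\partial g(x)$, and taking only $z=x$ gives $w\in\partial h(x)$. Hence $x$ is critical. $\square$

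The comparison of $f(x_{k+1})$ with a later term of the subsequence is borrowed from the proof of [8, Theorem 1].

The proof of the main theorem is now complete. The remaining results are supplements to it.

**Corollary 3.3.** *If $h$ is finite on $R^n$, then Theorem 3.2 holds without its two boundedness assumptions.*

*Proof.* Let $x_k\to x$ along an infinite index set $K$. It suffices to bound $w_k$ and $v_k$ on $K$, since the assumptions served no other purpose. For $w_k\neq0$, the subgradient inequality gives

$$\|w_k\|\le h(x_k+w_k/\|w_k\|)-h(x_k).$$

The right side is bounded on $K$ because a finite convex function is continuous.

Now take $z=u=x_1$ in (3.1), with $j$ the successor of $k$ in $K$. By lower semicontinuity, $g(x_j)+h(x_k)$ is bounded below on $K$. Thus $c\|v_k-w_k\|^2\le M(1+\|v_k\|)$ on $K$ for some constant $M$, which bounds $v_k$. $\square$

## 4. The Approximate Algorithm

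For $\epsilon\ge0$, the set $\partial_\epsilon g(x)$ is defined by subtracting $\epsilon$ from the right side of (1.2). Consider the iteration

$$w_k\in\partial_{\epsilon_k}h(x_k),\qquad y_k=x_k+c_kw_k,\qquad v_k:=\frac{y_k-x_{k+1}}{c_k}\in\partial_{\epsilon_k}g(x_{k+1}). \tag{4.1}$$

For $\epsilon_k\equiv\epsilon$ this is Algorithm 5.3 of [10]. Theorem 5.5 of that paper asserts that a bounded sequence $\{x_k\}$ then converges to a point $x^\infty$ with $0\in\partial_\epsilon g(x^\infty)\cap\partial_\epsilon h(x^\infty)$. Both the convergence and this inclusion can fail.

**Example 4.1.** Let $n=1$, $\epsilon>0$, $a=\sqrt{\epsilon/2}$, $g(x)=\frac12x^2+x$ and $h(x)=x$. Then

$$\partial_\epsilon g(x)=\{s:\ |s-x-1|\le 2a\},\qquad \partial_\epsilon h(x)=\{1\}.$$

Take $c_k=2$, $w_k=1$ and $x_k=(-1)^ka$. We get $v_k=1-x_{k+1}$, so $|v_k-x_{k+1}-1|=2a$ and (4.1) holds with $\epsilon_k\equiv\epsilon$. The sequences $\{x_k\}$ and $\{y_k\}$ are bounded, but $\{x_k\}$ does not converge. Moreover, no point $x$ satisfies $0\in\partial_\epsilon h(x)$.

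With summable errors, the proof of Section 3 still works. We do not claim the following statement as new. Convergence of the approximate method is due to Moudafi and Maingé [5], and we recall the summability condition from their work.

**Theorem 4.2.** *Let (4.1) hold for all $k\geq 0$, with $c_k\ge c>0$, $\epsilon_k\ge0$ and $\sum_k\epsilon_k<\infty$. If $\{x_k\}$ and $\{y_k\}$ are bounded, then every cluster point of $\{x_k\}$ is a critical point of $f$.*

*Proof.* The proof of Lemma 2.2 gives (2.2) with $2\epsilon_k$ subtracted on the right. Taking $z=x_k$ yields $f(x_{k+1})\le f(x_k)+2\epsilon_k$. Hence, for $j>k$ and $u\in\mathrm{Dom}(h)$,

$$f(x_{k+1})\ \ge\ f(x_j)-2\sum_{i=k+1}^{j-1}\epsilon_i\ \ge\ g(x_j)-h(u)+\langle w_j,u-x_j\rangle-2\sum_{i=k+1}^{j}\epsilon_i .$$

So (3.1) holds with $2\sum_{i\ge k}\epsilon_i$ subtracted on the right. This quantity tends to zero. The same choice of subsequence therefore gives (3.2), and the same three substitutions finish the proof. $\square$

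## 5. An Application to Concave Programming

Following [10, Section 6], consider maximizing a finite convex function $h$ over a nonempty closed convex set $C$. Let $g$ be the indicator function of $C$. Algorithm 2.1 becomes

$$x_{k+1}=\mathrm{Proj}_C(x_k+c_kw_k),\qquad w_k\in\partial h(x_k),\quad c_k\ge c>0.$$

By Theorem 3.1 and Corollary 3.3, every terminal point or cluster point $x$ lies in $C$ and admits $w\in\partial h(x)$ with $\langle w,z-x\rangle\le0$ for all $z\in C$. Neither $C$ nor $\{c_k\}$ has to be bounded.

For example, let $C$ be the closed unit ball, let $h(x)=\frac12\langle x,Qx\rangle$ with $Q$ symmetric positive definite, and let $0\ne x_0\in C$. Descent gives $h(x)\ge h(x_0)>0$, so $Qx$ is a nonzero normal to $C$ at $x$. Thus $x$ is a unit eigenvector of $Q$. Its eigenvalue need not be the largest, since the algorithm stops at any unit eigenvector.

## 6. Conclusion

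For bounded sequences and step sizes bounded away from zero, the theorem of Sun, Sampaio and Candido follows from the definition of a subgradient, the Bolzano–Weierstrass theorem and lower semicontinuity. The single inequality (3.2) contains all three facts required: $v=w$, $v\in\partial g(x)$ and $w\in\partial h(x)$. Like the original theorem, the result concerns cluster points and does not assert convergence of the whole sequence.

## References

Statement numbers refer to the arXiv versions where these are listed.

[1] N.T. An and N.M. Nam, Convergence analysis of a proximal point algorithm for minimizing differences of functions, arXiv:1504.08079, (2015).

[2] S. Banert and R.I. Boţ, A general double-proximal gradient algorithm for d.c. programming, arXiv:1610.06538, (2016).

[3] J.-B. Hiriart-Urruty and C. Lemaréchal, *Convex Analysis and Minimization Algorithms II*, Springer-Verlag, Berlin, (1993).

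[4] H.A. Le Thi, V.N. Huynh and T. Pham Dinh, A unified approach for finding directional stationary points of DC programs, arXiv:2605.15838, (2026).

[5] A. Moudafi and P.-E. Maingé, On the convergence of an approximate proximal method for DC functions, *Journal of Computational Mathematics*, **24** (2006), 475–480.

[6] Y.-S. Niu, On the convergence analysis of DCA, arXiv:2211.10942, (2022).

[7] T. Pham Dinh and H.A. Le Thi, Convex analysis approach to d.c. programming: theory, algorithms and applications, *Acta Mathematica Vietnamica*, **22** (1997), 289–355.

[8] M. Razaviyayn, M. Hong and Z.-Q. Luo, A unified convergence analysis of block successive minimization methods for nonsmooth optimization, *SIAM J. Optimization*, **23** (2013), 1126–1153; arXiv:1209.2385.

[9] J.C.O. Souza, P.R. Oliveira and A. Soubeyran, Global convergence of a proximal linearized algorithm for difference of convex functions, *Optimization Letters*, **10** (2016), 1529–1539.

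[10] W. Sun, R.J.B. Sampaio and M.A.B. Candido, Proximal point algorithm for minimization of DC function, *Journal of Computational Mathematics*, **21** (2003), 451–462.

[11] W.I. Zangwill, *Nonlinear Programming: A Unified Approach*, Prentice-Hall, (1969).
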